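\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\luk}{\L u\-ka\-si\-e\-w\-icz}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\relint}{\mathsf{ri}\,}
\newcommand{\free}{{\bf F}}
\newcommand{\A}{{\bf A}}
\newcommand{\D}{\mathscr{D}_\Phi}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\Far}{\mathsf{Far}}

\begin{document}

\title{The computational cost of strict coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strictly coherent books and faithful states on every infinite finitely presented MV-algebra, and on the free MV-algebra and the free boolean algebra with countably infinitely many generators. Formulas are coded with shared subformulas. We prove three results. Strict coherence of rational books is $\Theta_2^p$-complete, so the NP-algorithm asked for by Flaminio exists only if $\NP=\coNP$. A faithful state computable in polynomial time exists if and only if $\Pt=\PP$. Finally, a language reduces in randomized polynomial time to every faithful state with rational values of polynomial length if and only if it belongs to $\BPP^{\NP}$. Thus a polynomial-time algorithm for any faithful state would give one for exact counting, although some faithful states with values of polynomial length are not $\#\Pt$-hard, unless the polynomial hierarchy collapses.
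\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

In de Finetti's account of probability \cite{deF}, a bookmaker publishes a {\em book}, that is, prices $\beta_1,\ldots,\beta_k$ for events $\varphi_1,\ldots,\varphi_k$. A gambler replies with real stakes $\sigma_1,\ldots,\sigma_k$ of either sign. In the possible world $x$, the bookmaker ends up with the balance
\begin{equation}\label{eq:balance}
\sum_{i=1}^k\sigma_i(\beta_i-\varphi_i(x)).
\end{equation}
The book is {\em coherent} if no stakes make (\ref{eq:balance}) negative in every world. Shimony \cite{Shi} and Kemeny \cite{Kem} asked for more. The book is {\em strictly coherent} if stakes which make (\ref{eq:balance}) negative in some world always make it positive in another. The probability functions corresponding to this requirement are Carnap's regular ones \cite{Car}, which vanish only on contradictions.

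Both notions make sense for the $[0,1]$-valued events of \luk\ logic, where probability functions are replaced by states of MV-algebras \cite{Mu95,Mu06} and regular ones by {\em faithful} states. Continuing the work of Flaminio, Hosni and Montagna \cite{FHM}, Flaminio \cite{Fla} proved that a book on a finitely generated free MV-algebra is strictly coherent iff it lies in the relative interior of the polytope of coherent books, iff it extends to a faithful state. He deduced that strict coherence of rational books is decidable, and posed the problem of finding an NP-algorithm for it. Plain coherence is NP-complete, for boolean events \cite{GKP} as well as for \luk\ events \cite{BF}.

The extension theorem of \cite{Fla} raises a more basic question. Its faithful state is the limit of an infinite process which prices one event at a time. Can a bookmaker with bounded resources follow {\em any} such state? For coherence there is no difficulty: a coherent rational book extends to a mixture of finitely many rational valuations, and this mixture prices every event in polynomial time. A faithful state, on the other hand, tells contradictions from satisfiable formulas, so it is NP-hard. The familiar examples, such as the uniform probability, require the apparently much greater power of exact counting. The question is whether counting is a feature of these examples or a consequence of strict coherence itself.

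We answer both questions for all infinite finitely presented MV-algebras, and for the free MV-algebra and the free boolean algebra on countably infinitely many generators. Formulas are coded by their lists of subformulas, so that a repeated subformula is written only once. In more detail:
\vspace{.2cm}

\noindent{\em Testing a book}: strict coherence of rational books is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with logarithmically many NP queries (Theorem \ref{thm:test}). Hence it is in NP iff $\NP=\coNP$.
\vspace{.2cm}

\noindent{\em Pricing all events}: a polynomial-time faithful state exists iff $\Pt=\PP$, that is, iff exact counting can be done in polynomial time. In that case every strictly coherent rational book extends to such a state (Theorem \ref{thm:main}). If $\Pt\neq\PP$, every polynomial-time state of a finitely generated free MV-algebra is concentrated on a closed set of Hausdorff dimension zero (Theorem \ref{thm:dim}).
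\vspace{.2cm}

\noindent{\em Consulting a bookmaker}: call a state {\em short} if its values are rationals of polynomial length. The languages which reduce in randomized polynomial time to every short faithful state are exactly those of $\BPP^{\NP}$ (Theorem \ref{thm:oracle}). So, unless the polynomial hierarchy collapses, the previous result cannot be strengthened to the $\#\Pt$-hardness of all short faithful states. Its proof uses the bookmaker's program as well as his prices.
\vspace{.2cm}

The sharing of subformulas is used in an essential way in the lower bounds of the second item. Remark \ref{rem:limits} says what we know without it.

The closest earlier results concern particular pricing rules. Chen, Fortnow, Lambert, Pennock and Wortman \cite{Chen} proved that the logarithmic market scoring rule is $\#\Pt$-hard on boolean events, and Papireddygari, Wang, Waggoner and Pennock \cite{Pap} did the same for a class of constant utility market makers. Maung and Paris \cite{MP} proved infeasibility results for inference processes, where the constraints are part of the input. We know of no earlier lower bound beyond NP-hardness which applies to an arbitrary faithful state, even in the boolean case. The class $\Theta_2^p$ also arises from Carnap's modal logic, as Gottlob showed \cite{Got}. The tools we borrow are credited where they are used.

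Section \ref{sec:pre} fixes the setting. The three results are proved in Sections \ref{sec:test}, \ref{sec:count} and \ref{sec:oracle}. The last two rest on a family of short faithful states, constructed in Section \ref{sec:short}.

\section{Preliminaries.}\label{sec:pre}

We refer to \cite{CDM,Mu11} for MV-algebras. Formulas are built from $0$ and variables $x_1,x_2,\ldots$ by the connectives $\neg x=1-x$ and $x\oplus y=\min\{1,x+y\}$. The constant $1$ and the operations $x\odot y=\max\{0,x+y-1\}$ and $x\wedge y=\min\{x,y\}$ are definable. A formula is coded by a list of its subformulas, each pointing to its immediate subformulas earlier in the list, with indices of variables in unary. Its {\em size} $|\varphi|$ is the binary length of this code. A formula of size at most $m$ thus has at most $m$ subformulas, and its variables are among $x_1,\ldots,x_m$.

Throughout the paper, $X\subseteq[0,1]^\omega$ is a fixed set of worlds of one of three kinds:
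\begin{itemize}
\item[(a)] $X=[0,1]^\omega$;
\item[(b)] $X=\{0,1\}^\omega$;
\item[(c)] $X$ is the zeroset in $[0,1]^n$ of a formula $\theta$, padded with zero coordinates, and $X$ is infinite.
\end{itemize}
We write $\A$ for the MV-algebra of functions on $X$ defined by formulas, and use the same letter for a formula and its function. Case (a) gives the free MV-algebra $\free_\omega$, and case (b) the free boolean algebra ${\bf B}_\omega$. Case (c) gives all infinite finitely presented MV-algebras \cite[Theorem 6.3]{Mu11}, among them the free algebras $\free_n$ for $n\geq1$.

A {\em state} is a map $s:\A\to[0,1]$ such that $s(1)=1$, and $s(f\oplus g)=s(f)+s(g)$ whenever $f\odot g=0$. It is {\em faithful} if it vanishes only at $0$.

\begin{definition}
A state $s$ is {\em short} if each $s(\varphi)$ is a rational number whose length is bounded by a polynomial in $|\varphi|$. It is {\em tractable} if some algorithm, given $\varphi$ and $k\geq 1$, returns in time polynomial in $|\varphi|+k$ a rational $q$ with
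$$|q-s(\varphi)|\leq2^{-k}s(\varphi).$$
Rationals are always written as fractions of binary integers.
\end{definition}

A rational-valued state computable in polynomial time is both short and tractable. As usual, $\#\Pt$ is the class of functions counting the accepting paths of nondeterministic polynomial-time machines. The equality $\Pt=\PP$ holds iff all these functions are computable in polynomial time, iff the accepted inputs of a boolean circuit can be counted in polynomial time. We write $\BPP^{s}$ for bounded-error probabilistic polynomial time with an oracle returning the exact values of the short state $s$, and $\BPP^{\NP}$ for the same class with an NP oracle.

\subsection{Sign classes and coherent books.}
Fix $m_0\geq|\neg0|$, with $m_0\geq\max\{n,|\theta|\}$ in case (c). For $m\geq m_0$, let $X_m\subseteq[0,1]^m$ be the projection of $X$ on the first $m$ coordinates. Padding with zeros, we regard $X_m$ as a subset of $X$. We use homogeneous coordinates:
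$$\widetilde X_m=\{u\in\mathbb{R}^{m+1}\mid u_0>0,\ \langle u_1/u_0,\ldots,u_m/u_0\rangle\in X_m\},$$
and $\tilde f(u)=u_0\cdot f(u_1/u_0,\ldots,u_m/u_0,0,0,\ldots)$ for $f\in\A$. If $u$ is an integer vector, $\tilde\varphi(u)$ is an integer between $0$ and $u_0$, computable in polynomial time.

Let $G_m=\{g\in\mathbb{Z}^{m+1}\mid\|g\|_1\leq2^m\}$. For $u,v\in\mathbb{R}^{m+1}$, write $u\sim v$ if $g\cdot u$ and $g\cdot v$ have the same sign (positive, zero or negative) for every $g\in G_m$.

\begin{lem}\label{lem:class}
Let $m\geq m_0$ and $u\in\widetilde X_m$. The $\sim$-class of $u$ is contained in $\widetilde X_m$. If $|\varphi|\leq m$, there is $g\in G_m$ such that $\tilde\varphi(v)=g\cdot v$ for all $v\sim u$.
\end{lem}
\begin{proof}
The forms $v_0$, $v_i$ and $v_0-v_i$ belong to $G_m$. So the class lies in the cone over $[0,1]^m$, and the equalities $v_i=0$ and $v_i=v_0$ hold either everywhere or nowhere on it.

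By induction, the $i$th subformula of $\varphi$ is given on the class by an integer form of norm at most $2^{i-1}$. Indeed, negation replaces a form $g$ by $v_0-g$. The connective $\oplus$ replaces $g,g'$ by $\min\{v_0,g+g'\}$, and $g+g'-v_0$ has constant sign on the class because its norm is at most $2^{i-1}+1\leq2^m$. In case (c) this applies to $\theta$, whose form vanishes at $u$ and hence on the whole class.
\end{proof}

For a list of formulas $\Phi=\langle\varphi_1,\ldots,\varphi_k\rangle$, let $\D\subseteq\mathbb{R}^k$ be the convex hull of the vectors $\Phi(x)=\langle\varphi_1(x),\ldots,\varphi_k(x)\rangle$, $x\in X$. We write $\relint\D$ for its relative interior. For $\A=\free_n$, the second claim below is \cite[Theorem 3.4]{Fla}.

\begin{lem}\label{lem:geo}
Let $m\geq m_0$ bound the sizes of the formulas in $\Phi$.
\begin{enumerate}
\item $\D$ is the convex hull of the vectors $\Phi(x)$, where $x$ ranges over the rational points of $X_m$ with common denominator at most $2^{m^2}$.
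\item A book $\beta$ on $\Phi$ is strictly coherent iff $\beta\in\relint\D$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Intersect the classes in $\widetilde X_m$ with the hyperplane $u_0=1$ and take closures. By Lemma \ref{lem:class}, this covers $X_m$ by polytopes contained in $X_m$ on which $\Phi$ is affine. Each vertex solves $m$ independent equations with coefficient vectors in $G_m$. Cramer's rule and Hadamard's inequality bound its denominator by $(2^m)^m$.

(2) The book fails to be strictly coherent iff, for some $\sigma$, the affine function $p\mapsto\sigma\cdot(\beta-p)$ is nonpositive and not identically zero on $\D$. Such a $\sigma$ exists if $\beta\notin\D$, by separation. It also exists if $\beta$ is on the relative boundary, by taking a facet through $\beta$. If $\beta\in\relint\D$ there is none, since an affine function attaining its maximum at a relative interior point is constant on $\D$.
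\end{proof}

\subsection{Boolean circuits as infinite-valued events.}
Continuous functions cannot read the binary digits of a real number everywhere. We read them where it is safe, and cut the result down to zero elsewhere.

\begin{lem}\label{lem:circ}
For each $j\geq1$ there are $h_a\in\A$, $a\in\{0,1\}^j$, each attaining the value $1$ and no two positive at the same point, with the following property. From a boolean circuit $C$ with $j$ inputs one can compute in polynomial time a formula $\varphi_C$ such that
$$\varphi_C=\sum_{C(a)=1}h_a.$$
For $\A=\free_1$, the words $a$ label the $2^j$ dyadic intervals of length $2^{-j}$, and $h_a=1$ on the closed middle half of the interval labelled $a$.
\end{lem}
\begin{proof}
Write $C$ with negation and disjunction, and read disjunction as $\oplus$. In case (b), take $\varphi_C=C(x_1,\ldots,x_j)$ and let the $h_a$ be the conjunctions of literals.

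Next let $\A=\free_1$. Put $t_0=x_1$ and
$$t_{i+1}=(t_i\oplus t_i)\wedge(\neg t_i\oplus\neg t_i)=1-|2t_i-1|.$$
Then $t_i$ maps each dyadic interval of length $2^{-i}$ affinely onto $[0,1]$. Hence the truth values of the conditions $t_0>1/2,\ldots,t_{j-1}>1/2$ are constant on each open dyadic interval of length $2^{-j}$, and they label these intervals bijectively. Let
$$\chi=(t_{j+1}\oplus t_{j+1})\odot(t_{j+1}\oplus t_{j+1}).$$
This function is $0$ at the endpoints of each interval and $1$ on its middle half, and it is positive only where $t_{j+1}>1/4$. For $1\leq i\leq j$ we have
$$t_{j+1}\leq2^{j}(1-t_i)=2^j|2t_{i-1}-1|,$$
so $|2t_{i-1}-1|>2^{-j-2}$ wherever $\chi>0$. Obtain $d_i$ from $t_{i-1}\odot t_{i-1}$ by applying $y\mapsto y\oplus y$ exactly $j+2$ times. Wherever $\chi>0$, the vector $\langle d_1,\ldots,d_j\rangle$ is boolean and equals the label of the interval. So $\varphi_C=\chi\odot C(d_1,\ldots,d_j)$ is as required, with $h_a$ equal to $\chi$ on the interval labelled $a$ and to $0$ elsewhere.

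In the remaining cases $X$ contains a segment, so some $x_i$ takes all values in a dyadic interval, say of length $2^{-l}$. The fixed formula $t_l(x_i)$ maps $X$ onto $[0,1]$, and we substitute it for $x_1$ in the construction above.
\end{proof}

\section{The complexity of testing strict coherence.}\label{sec:test}

The input of the problem considered here consists of both $\Phi$ and a rational book $\beta$ on $\Phi$. An obstacle to an NP-algorithm appears already with one event: the book $\varphi\mapsto1$ is strictly coherent iff $\varphi=1$ in $\A$.

To find the exact complexity we use Wagner's criterion \cite{Wag87,Wag90}. Consider lists $\alpha_1,\ldots,\alpha_{2k}$ of boolean formulas in which the satisfiable ones form an initial segment. A set is $\Theta_2^p$-hard if some polynomial-time map sends such a list into the set exactly when the number of satisfiable formulas is odd. Since $\Theta_2^p$ is closed under complement, ``odd'' may be replaced by ``even''.

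\begin{thm}\label{thm:test}
Strict coherence of rational books on $\A$ is $\Theta_2^p$-complete under polynomial-time many-one reductions.
\end{thm}
\begin{proof}
Call {\em generators} the finitely many vectors of Lemma \ref{lem:geo} (1). Each has a description of polynomial length. Hence the condition $\dim\D\geq d$ is in NP, and binary search finds $d=\dim\D$ with $O(\log k)$ queries.

We claim that $\beta\in\relint\D$ iff $\beta$ is a convex combination, with positive coefficients, of at most $2d+2$ generators whose affine hull has dimension $d$. Such a combination is a relative interior point of a $d$-dimensional subpolytope, and hence of $\D$. Conversely, let $p$ be the barycenter of $d+1$ affinely independent generators. Any $\beta\in\relint\D$ equals $\lambda p+(1-\lambda)p'$ for some $0<\lambda<1$ and $p'\in\D$, and Carath\'eodory's theorem applies to $p'$. The condition in the claim is in NP: guess the generators and use linear programming. One more query therefore suffices.

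For hardness, take a list as in Wagner's criterion. We may assume that its formulas have disjoint sets of variables and, after conjoining a new variable to each, that none is a tautology. With new variables $y_i,z_i$, $1\leq i\leq k$, consider
$$C_{2i-1}=y_i\vee(z_i\wedge\alpha_{2i-1}),\qquad C_{2i}=y_i\vee(\neg z_i\wedge\alpha_{2i}).$$
The pair $\langle C_{2i-1},C_{2i}\rangle$ takes the values $\langle0,0\rangle$ and $\langle1,1\rangle$. It takes the value $\langle1,0\rangle$ iff $\alpha_{2i-1}$ is satisfiable, and $\langle0,1\rangle$ iff $\alpha_{2i}$ is. The convex hull $\mathscr{P}_i$ of its values is thus a diagonal of the unit square, a triangle with that diagonal as a side, or the whole square. Consequently, $\langle1/2,1/2\rangle\in\relint\mathscr{P}_i$ iff both or neither of $\alpha_{2i-1},\alpha_{2i}$ are satisfiable.

Regard the $C_l$ as circuits on the set of all these variables, and let $\Phi=\langle\varphi_{C_1},\ldots,\varphi_{C_{2k}}\rangle$. By Lemma \ref{lem:circ}, every value of $\langle C_1,\ldots,C_{2k}\rangle$ is a value of $\Phi$, and every value of $\Phi$ lies on a segment joining one of them to the origin. The origin is itself such a value, so $\D=\mathscr{P}_1\times\cdots\times\mathscr{P}_k$. The book with all prices $1/2$ is therefore strictly coherent iff the number of satisfiable formulas is even.
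\end{proof}

In \cite[Theorem 5.5]{Fla}, strict coherence is expressed by one deducibility and one non-deducibility in \luk\ logic. The second claim below limits the efficiency of any translation of that form.

\begin{cor}
\begin{enumerate}
\item Strict coherence of rational books on $\A$ is in $\NP$ iff $\NP=\coNP$.
\item Unless the polynomial hierarchy collapses, no polynomial-time algorithm turns each rational book into formulas $\pi,\psi,\psi'$ such that the book is strictly coherent iff $\pi\vdash\psi$ and $\pi\nvdash\psi'$.
\end{enumerate}
\end{cor}
\begin{proof}
Claim (1) is immediate. By the completeness theorem, $\pi\nvdash\psi$ iff the polytope of $\langle\pi,\psi\rangle$ over $[0,1]^\omega$ has a vertex $\langle1,r\rangle$ with $r<1$. This is an NP condition by Lemma \ref{lem:geo} (1). A translation as in (2) would thus make every $\Theta_2^p$ set a difference of two NP sets. The boolean hierarchy would collapse, and with it the polynomial hierarchy \cite{Kad}.
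\end{proof}

\section{Strict coherence and short faithful states.}\label{sec:short}

The Lebesgue integral is a rational-valued faithful state of $\free_n$ \cite{Mu95,Pan}. However, the integral of a formula may be a sum of exponentially many fractions with unrelated denominators, so it does not evidently provide a short state. We proceed differently. We put mass on the rational points level by level, paying for each new point with mass from earlier ones, so that the prices of small formulas never change again.

We need a theorem of Frank and Tardos \cite{FT}. Given $z\in\mathbb{Q}^d$ and a positive integer $H$, one can compute in polynomial time $y\in\mathbb{Z}^d$ with $\|y\|_\infty\leq2^{4d^3}H^{d(d+2)}$ such that $g\cdot y$ and $g\cdot z$ have the same sign for all $g\in\mathbb{Z}^d$ with $\|g\|_1\leq H-1$.

Let $\gamma$ be a sufficiently large absolute integer constant, and put
$$H_m=2^{\gamma m^3},\qquad V_m=\{v\in\widetilde X_m\cap\mathbb{Z}^{m+1}\mid v_0\leq H_m\}\qquad(m\geq m_0).$$
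Padding with a zero gives $V_m\subseteq V_{m+1}$. By Lemma \ref{lem:geo} (1), $V_m$ is nonempty, and if $\varphi\neq0$ in $\A$ and $|\varphi|\leq m$, then $\tilde\varphi$ is positive somewhere on $V_m$.

\begin{lem}\label{lem:dec}
Given an integer vector $u\in\widetilde X_m$, one can compute in polynomial time vectors $v^i\in V_m$ and integers $a_i$ such that $\sum_i|a_i|\leq H_mu_0$ and
$$\tilde\varphi(u)=\sum_ia_i\,\tilde\varphi(v^i)\qquad\mbox{whenever }|\varphi|\leq m.$$
\end{lem}
\begin{proof}
With $d=m+1$ and $H=2^m+1$, the Frank--Tardos algorithm turns any rational $z$ into an integer vector $y\sim z$ with $\|y\|_\infty\leq Y$, where $Y=2^{O(m^3)}$. Let $W$ be the space of vectors annihilated by all those $g\in G_m$ which annihilate $u$.

Put $z^1=u$. While $z^i\neq0$, compute $y^i\sim z^i$ as above and set $z^{i+1}=z^i-\lambda_iy^i$, where $\lambda_i$ is the largest number keeping $z^{i+1}$ nonnegative. Inductively, $z^i$ and $y^i$ are nonnegative, lie in $W$, and have the same support. The support shrinks at each step, so the process stops after $q\leq m+1$ steps. Each step multiplies the common denominator by at most $Y$, so the running time is polynomial. Moreover $0<\lambda_i\leq u_0$.

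Put $a_0=1$ and $a_i=\lfloor\lambda_i\rfloor$ for $1\leq i\leq q$. Then $u=\sum_{i=0}^qa_iy^i$, where $y^0=\sum_{i=1}^q(\lambda_i-a_i)y^i$ is an integer vector of $W$ with $\|y^0\|_\infty\leq(m+1)Y$. Let
$$K=2^m(m+1)Y+1,\qquad v^i=Ky^1+y^i\quad(0\leq i\leq q).$$
We check that $v^i\sim u$. Let $g\in G_m$. If $g\cdot u=0$, then $g\cdot v^i=0$ because $v^i\in W$. Otherwise $g\cdot y^1$ is a nonzero integer with the sign of $g\cdot u$, and $|g\cdot y^i|<K$.

Finally put $v^{q+1}=y^1$ and $a_{q+1}=-K(a_0+\cdots+a_q)$. Then $u=\sum_{i=0}^{q+1}a_iv^i$, and all the $v^i$ are in the class of $u$. Their entries are at most $(K+m+1)Y$, and $\sum_i|a_i|\leq(K+1)(m+2)u_0$. For large $\gamma$, the claim follows from Lemma \ref{lem:class}.
\end{proof}

For $u\in V_{m+1}$, apply the lemma to $u$ with its last coordinate deleted, and define
\begin{equation}\label{eq:Delta}
\Delta_{m,u}(f)=\tilde f(u)-\sum_ia_i\,\tilde f(v^i)\qquad(f\in\A).
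\end{equation}
This functional is additive and integer-valued, and $\Delta_{m,u}(\varphi)$ is computable in polynomial time. It vanishes on all formulas of size at most $m$, and in particular on $1$.

Let $N_m=\gamma'm^4$, with $\gamma'$ a sufficiently large absolute integer constant. Then $N_m\geq m+10$, and both $\sum_i|a_i|$ and $|\Delta_{m,u}(f)|$ are at most $2^{N_m}$. Writing coordinates in binary, we identify $V_{m+1}$ with a polynomial-time recognizable subset of $U_m=\{0,1\}^{N_m}$. We set $\Delta_{m,u}=0$ for the other $u\in U_m$. Define
$$Q_m=2^{5N_m},\quad B_m=2Q_m^{N_m+1},\quad\varepsilon_{m_0-1}=\Big(\sum_{v\in V_{m_0}}v_0\Big)^{-1},\quad\varepsilon_m=\frac{\varepsilon_{m-1}}{2^{2N_m+1}B_m}.$$
The size of $B_m$ is chosen with Section \ref{sec:oracle} in mind. For a family $c$ of maps $c_m:U_m\to\mathbb{Z}$, $m\geq m_0$, let
\begin{equation}\label{eq:sc}
s_c(f)=\varepsilon_{m_0-1}\sum_{v\in V_{m_0}}\tilde f(v)+\sum_{m\geq m_0}\varepsilon_m\sum_{u\in U_m}c_m(u)\,\Delta_{m,u}(f).
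\end{equation}
We refer to $m$ as the {\em level}. Only the levels $m<|\varphi|$ contribute to $s_c(\varphi)$. Call $c$ {\em admissible} if $1\leq c_m(u)\leq B_m$ for all $m$ and $u$.

\begin{prop}\label{prop:short}
If $c$ is admissible, $s_c$ is a short faithful state of $\A$. If $c$ is identically $1$, then $s_c$ is computable in polynomial time with a $\#\Pt$ oracle.
\end{prop}
\begin{proof}
Stop the series (\ref{eq:sc}) after level $M\geq m_0$, and write the result as $\sum_{v\in V_{M+1}}b_v\tilde f(v)$. Call the two parts of (\ref{eq:Delta}) the leading term and the correction.

For $m_0\leq m\leq M+1$, each $v\in V_m$ receives at least $\varepsilon_{m-1}$ from the leading terms of level $m-1$, or from the initial sum if $m=m_0$. For $m\leq M$, the corrections of level $m$ involve only points of $V_m$, and they change each coefficient by at most $\varepsilon_mB_m2^{2N_m}=\varepsilon_{m-1}/2$. Hence $b_v\geq\varepsilon_M>0$ for all $v\in V_{M+1}$. Evaluating at $f=1$ gives $\sum_vb_vv_0=1$.

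So, on formulas of size at most $M$, the map $s_c$ agrees with a convex combination of valuations in which every point of $V_{M+1}$ has positive weight. As $M$ is arbitrary, $s_c$ is a faithful state. For $M=\max\{|\varphi|,m_0\}$, the value $s_c(\varphi)$ is an integer multiple of $\varepsilon_M$, and $1/\varepsilon_M$ is an integer of polynomial length. Thus $s_c$ is short.

If $c$ is identically $1$, then $s_c(\varphi)/\varepsilon_M$ is a sum of polynomial-time computable integers indexed by words of polynomial length. It is therefore a difference of two $\#\Pt$ functions.
\end{proof}

\begin{thm}\label{thm:ext}
Let $\beta$ be a strictly coherent rational book on $\A$, and let $c$ be admissible. Then $\beta$ extends to a short faithful state which is polynomial-time equivalent to $s_c$. In particular, $\beta$ extends to a short faithful state computable in polynomial time with a $\#\Pt$ oracle.
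\end{thm}
\begin{proof}
Let $p$ be the vector of values of $s_c$ on the events $\Phi$ of the book. By the preceding proof, $p$ is a rational point of $\D$. Since $\beta\in\relint\D$, we have $\beta=\lambda p+(1-\lambda)p'$ with $0<\lambda<1$ and $p'\in\D$, both rational. By Lemma \ref{lem:geo} (1), $p'$ extends to a rational convex combination $s'$ of finitely many rational valuations. This state is computable in polynomial time, and $\lambda s_c+(1-\lambda)s'$ is as required.
\end{proof}

\section{Tractable states and exact counting.}\label{sec:count}

A state assigns unequal weights to the events $h_a$ of Lemma \ref{lem:circ}. As in importance sampling, we cancel these weights by multiplying by their reciprocals. If the state is tractable, the reciprocals are computed by small circuits, so their digits can be built into events and submitted to the same state.

\begin{lem}\label{lem:count}
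Let $s$ be a tractable state of $\A$, and let $S_j=\{a\in\{0,1\}^j\mid s(h_a)>0\}$. Given a circuit $C$ with $j$ inputs, the number of $a\in S_j$ with $C(a)=1$ can be computed in polynomial time.
\end{lem}
\begin{proof}
Let $\delta=2^{-j-4}$, and let $s^*(\varphi)$ be the output of the algorithm for $s$ with relative error $\delta$. Represent $h_a$ by $\varphi_{C_a}$, where $C_a$ is the conjunction of literals accepting only $a$. Then $s^*(h_a)>0$ for $a\in S_j$, and $s^*(h_a)=0$ otherwise. Put
$$r(a)=\left\lceil\frac1{\delta\,s^*(h_a)}\right\rceil\quad(a\in S_j),\qquad r(a)=0\quad(a\notin S_j).$$
Since $s(h_a)\leq1$, for $a\in S_j$ we have
$$1-\delta\leq\delta\,r(a)\,s(h_a)\leq1+3\delta.$$
The function $r$ is computable in time polynomial in $j$. So it has polynomially many binary digits, and circuits $R_0,R_1,\ldots$ with $r(a)=\sum_i2^iR_i(a)$ can be constructed in polynomial time. By additivity,
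$$\delta\sum_i2^i\,s(\varphi_{C\wedge R_i})=\sum_{a\in S_j,\ C(a)=1}\delta\,r(a)\,s(h_a).$$
Replacing $s$ by $s^*$ on the left changes the sum by a factor between $1-\delta$ and $1+\delta$. The resulting rational is computable in polynomial time, and it differs from the required integer by at most $5\delta2^j<1/2$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\A$ be $\free_\omega$, ${\bf B}_\omega$ or an infinite finitely presented MV-algebra, with formulas coded as in Section \ref{sec:pre}. The following conditions are equivalent:
\begin{enumerate}
\item $\Pt=\PP$;
\item Every strictly coherent rational book on $\A$ extends to a rational-valued faithful state computable in polynomial time;
\item $\A$ has a tractable faithful state.
\end{enumerate}
\end{thm}
\begin{proof}
$(1)\Rightarrow(2)$ follows from Theorem \ref{thm:ext}. For $(2)\Rightarrow(3)$, extend the book which gives price $1$ to the event $1$. For $(3)\Rightarrow(1)$, faithfulness gives $S_j=\{0,1\}^j$, so Lemma \ref{lem:count} counts the accepted inputs of any circuit in polynomial time.
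\end{proof}

Passing from NP to PP has an unconditional consequence. Recall that uniform $\mathrm{TC}^0$ consists of the DLOGTIME-uniform threshold circuits of constant depth and polynomial size.

\begin{cor}
No rational-valued faithful state of $\A$ is computable in uniform $\mathrm{TC}^0$.
\end{cor}
\begin{proof}
Such a state would give $\Pt=\PP$. On variable-free formulas it would solve the circuit value problem, which is P-complete under uniform $\mathrm{AC}^0$ reductions. So PP would be contained in uniform $\mathrm{TC}^0$, which is false \cite{CMTV,All}.
\end{proof}

Much less than faithfulness is enough to count. By the Kroupa--Panti theorem \cite{Kro,Pan}, a state of $\free_n$ is the integral with respect to a unique Borel probability measure on $[0,1]^n$. By the {\em support} of the state we mean the closed support of this measure. The {\em lower box dimension} of a nonempty set is $\liminf_m(\log_2\nu(m))/m$, where $\nu(m)$ is the number of closed dyadic cubes of side $2^{-m}$ which meet the set. It is an upper bound for the Hausdorff dimension.

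\begin{thm}\label{thm:dim}
Let $n\geq 1$ be finite. If $\Pt\neq\PP$, the support of every tractable state of $\free_n$ has lower box dimension zero, and hence Hausdorff dimension zero.
\end{thm}
\begin{proof}
Suppose that the support $K$ of a tractable state $s$ has positive lower box dimension. For $1\leq i\leq n$, the map $s_i(\varphi)=s(\varphi(x_i))$ is a tractable state of $\free_1$, whose support is the $i$th projection $K_i$ of $K$. Let $S_{i,j}$ be the set $S_j$ of Lemma \ref{lem:count} for $s_i$. There is $\eta>0$ such that, for every large $m$, some $K_i$ meets at least $2^{\eta m}$ closed dyadic intervals of length $2^{-m}$.

Name dyadic intervals by their binary digits. With four exceptions, a word of length $m$ has the form $b01\cdots1$ or $b10\cdots0$, where $1\leq|b|\leq m-2$. Its interval then lies in the middle half of the interval named $b$, and each $b$ arises from only two words. If $K_i$ meets the middle half of an interval, the corresponding $h_a$ is positive at a point of the support, so $s_i(h_a)>0$. Therefore, for every large $m$, there are $i\leq n$ and $j\leq m$ with
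$$|S_{i,j}|\geq(2^{\eta m}-4)/(2m).$$

Let $C$ be a circuit with $k$ inputs. For some $m=O(k)$ this bound is at least $2^k$. Lemma \ref{lem:count} computes all the $|S_{i,j}|$ with $j\leq m$, so we can find $i,j$ with $|S_{i,j}|\geq2^k$. By the same lemma, the function
$$\pi(a)=|\{b\in S_{i,j}\mid b\mbox{ precedes }a\mbox{ lexicographically}\}|$$
is computable in polynomial time, and so we can construct a circuit for it. It maps $S_{i,j}$ bijectively onto $\{0,\ldots,|S_{i,j}|-1\}$. Apply the lemma once more, to the circuit which accepts $a$ iff $\pi(a)<2^k$ and $C$ accepts the $k$-digit binary expansion of $\pi(a)$. The result is the number of inputs accepted by $C$. Hence $\Pt=\PP$.
\end{proof}

\section{Faithful states as oracles.}\label{sec:oracle}

The proof of Lemma \ref{lem:count} places the algorithm for $s$ inside the events. We now show that access to the prices alone is in general no more useful than an NP oracle. We choose the coefficients in (\ref{eq:sc}) at random from a heavy-tailed distribution. Polynomially many heavy coefficients will then account for all the answers that a polynomial-time machine receives.

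Independently for each $m\geq m_0$ and $u\in U_m$, choose a {\em grade} $\ell(u)\in\{0,\ldots,N_m\}$ with $\Pr[\ell(u)\geq k]=2^{-k}$ for $0\leq k\leq N_m$. Then choose $c_m(u)$ uniformly among the integers in
\begin{equation}\label{eq:box}
\big[\,Q_m^{\ell(u)+1},\ 2Q_m^{\ell(u)+1}\big).
\end{equation}
The family $c$ is always admissible, so $s_c$ is a short faithful state.

\subsection{Exceptional points.}
We need certificates that a vector is not a small integer combination of given vectors. They come from a theorem of Aharonov and Regev \cite{AR}. There are an absolute constant $\kappa$ and an NP set of triples $\langle\Lambda,z,d\rangle$, where $\Lambda$ is a full-rank lattice in $\mathbb{R}^e$ given by a rational basis, $z\in\mathbb{Q}^e$ and $d>0$ is rational, which contains every triple with ${\rm dist}(z,\Lambda)>\kappa\sqrt e\,d$ and none with ${\rm dist}(z,\Lambda)\leq d$. We take $\gamma'$ large enough that $2^{N_m/2}\geq\kappa$ for all $m$.

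\begin{lem}\label{lem:far}
There is an $\NP$ predicate $\Far(b_1,\ldots,b_e;b)$ on lists of integer vectors such that:
\begin{enumerate}
\item If $b$ is a combination of the $b_i$ with coefficients in $\{-1,0,1\}$, then $\Far$ fails;
\item If $\Far$ fails, then $b=\sum_i\lambda_ib_i$ for some integers $\lambda_i$ with $|\lambda_i|\leq\kappa e^{3/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
For $e=0$, let $\Far$ mean $b\neq0$. Otherwise solve $\sum_i\lambda_ib_i=b$ over the integers, which takes polynomial time \cite[Chapter 5]{Sch}. If there is no solution, let $\Far$ hold. If there is one, we obtain the solution set as $z+\Lambda$, with a basis of $\Lambda\subseteq\mathbb{Z}^e$. The least euclidean norm of a solution is ${\rm dist}(z,\Lambda)$.

If $\Lambda$ is not of full rank, adjoin an integer basis of its orthogonal complement, multiplied by an integer greater than $2\|z\|$. This leaves the distance unchanged. Now let $\Far$ be the Aharonov--Regev predicate with $d=e$.
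\end{proof}

Fix a level $m$ and its grades, and write $N=N_m$. For a list of formulas $\Psi=\langle\psi_1,\ldots,\psi_q\rangle$ and $u\in U_m$, put
$$\Psi[u]=\langle\Delta_{m,u}(\psi_1),\ldots,\Delta_{m,u}(\psi_q)\rangle\in\mathbb{Z}^q.$$
For $0\leq k\leq N$, the {\em $k$th scan} for $\Psi$ visits the points of grade at least $k$ in lexicographic order. It maintains a list $E$, initially empty. A point $u$ is {\em hit} if $\Far(\langle\Psi[v]\rangle_{v\in E};\Psi[u])$ holds when $u$ is visited. A hit point of grade greater than $k$ is appended to $E$. A hit point of grade $k$ is declared {\em exceptional for $\Psi$}.

Suppose that $u$ is not exceptional for $\Psi$. Then $u$ is not hit in the scan with $k=\ell(u)$. Let $E$ be the list at the moment that scan visits $u$. Since $|E|\leq2^N$, Lemma \ref{lem:far} (2) gives a vector $\rho:U_m\to\mathbb{Z}$, supported on $E\cup\{u\}$, such that
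\begin{equation}\label{eq:rho}
\rho(u)=1,\qquad\|\rho\|_\infty\leq2^{2N},\qquad\sum_v\rho(v)\Psi[v]=0.
\end{equation}
Let $\rho_u^\Psi$ be the lexicographically least such vector. Apart from $u$, all points in its support have grade greater than $\ell(u)$. For the empty list $\Psi$ no point is hit, and $\rho_u^\Psi$ is the unit vector at $u$.

The next proof adapts the coin-tossing argument in the sampling lemma of Karger, Klein and Tarjan \cite{KKT}.

\begin{lem}\label{lem:few}
There is a polynomial $R$ such that, for each $T\geq m_0$, the following holds with probability at least $0.99$ over the grades. For all levels $m\leq T$ and all lists $\Psi$ of total size at most $T$, every scan has fewer than $R(T)$ hits.
\end{lem}
\begin{proof}
Fix $m$, $\Psi$ and $k$. The subset sums of the vectors $\Psi[v]$, $v\in E$, are pairwise distinct. Otherwise the last point in the symmetric difference of two subsets with equal sums would contradict Lemma \ref{lem:far} (1). These sums have at most $T$ coordinates, each of absolute value at most $2^{2N}$. Hence
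$$|E|\leq r:=(2N_T+2)T.$$

Let $k<N$, and condition on the set of points of grade at least $k$. On this set the events $\ell(u)>k$ are independent fair coin tosses. Whether a point is hit depends only on the tosses at earlier hits. So the tosses at the hits form an initial segment of a sequence of independent fair tosses, and they contain at most $r$ successes. For $R\geq4r$, Hoeffding's inequality bounds the probability of at least $R$ hits by $\exp(-R/8)$.

For $k=N$, the probability that there are $R$ points of grade $N$ is at most $1/R!\leq\exp(-R/8)$. There are $2^{O(T)}$ choices of $m$, $\Psi$ and $k$, so a large constant multiple of $r$ serves as $R(T)$.
\end{proof}

\subsection{Simulating the bookmaker.}
We use Braverman's theorem \cite{Bra}. For each fixed depth there is a constant $b$ with the following property. If the uniformly random inputs of an unbounded fan-in boolean circuit of that depth and of size $S\geq4$ are replaced by $(\log_2S)^b$-wise independent uniform bits, its acceptance probability changes by at most $0.01$. The idea of removing a random oracle by fooling constant-depth circuits is due to Nisan and Wigderson \cite{NW}.

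\begin{prop}\label{prop:sim}
If $L\notin\BPP^{\NP}$, then $L\notin\BPP^{s_c}$ with probability one.
\end{prop}
\begin{proof}
Suppose that $L\in\BPP^{s_c}$ with positive probability. There are only countably many probabilistic oracle machines with a polynomial clock. So for one of them, $\mathcal{M}$, the event
$$Z=\{\mathcal{M}\mbox{ with oracle }s_c\mbox{ decides }L\mbox{ with error at most }0.01\mbox{ on every input}\}$$
has positive probability. By L\'evy's zero--one law, we can fix the grades and coefficients at all levels below some $m_1$ so that the conditional probability of $Z$ is at least $0.99$. The higher levels keep their distribution. On each input, $\mathcal{M}$ is now correct with probability at least $0.98$ over those levels and its own coins.

Fix an input, and let $T\geq m_0$ be the polynomial time bound. The queries $\psi_1,\ldots,\psi_q$ have total size at most $T$, so levels above $T$ play no role. Write $\Psi_j=\langle\psi_1,\ldots,\psi_j\rangle$ for $0\leq j\leq q$.
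\vspace{.2cm}

\noindent{\em Step 1: the simulation.} At the levels $m_1\leq m\leq T$, draw grades $\ell$ and numbers $w_m(u)$ with the joint distribution of $\ell$ and $c_m(u)$. For $u\in U_m$, let $j(u)$ be the least $j\geq1$ such that $u$ is exceptional for $\Psi_j$, or $q+1$ if there is none. Put
$$\rho_u=\rho_u^{\Psi_{j(u)-1}}.$$
Run $\mathcal{M}$, and answer its query $\psi_j$ by formula (\ref{eq:sc}), with the inner sum at each of these levels replaced by
\begin{equation}\label{eq:answer}
\sum_{u:\ j(u)\leq j}w_m(u)\sum_v\rho_u(v)\,\Delta_{m,v}(\psi_j).
\end{equation}
The levels below $m_1$ involve a constant number of terms, which are evaluated directly. The expression (\ref{eq:answer}) does not depend on later queries, so the run is well defined.

When the run has ended, define
$$c'_m=\sum_{u\in U_m}w_m(u)\,\rho_u\qquad(m_1\leq m\leq T).$$
Complete $c'$ by the fixed coefficients below $m_1$, and arbitrarily at the remaining levels. If $j(u)>j$, then $\psi_j$ occurs in $\Psi_{j(u)-1}$, and (\ref{eq:rho}) gives $\sum_v\rho_u(v)\Delta_{m,v}(\psi_j)=0$. Hence (\ref{eq:answer}) equals $\sum_vc'_m(v)\Delta_{m,v}(\psi_j)$. The simulated run is therefore exactly the run of $\mathcal{M}$ with oracle $s_{c'}$. Here we use that (\ref{eq:sc}) makes sense for every integer family, admissible or not.
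\vspace{.2cm}

\noindent{\em Step 2: the distribution of $c'$.} Fix the grades and the coins of $\mathcal{M}$. Then $w$ is uniform on the product $\Omega$ of the integer intervals (\ref{eq:box}), for $m_1\leq m\leq T$. We consider $c'$ at these levels only.

The map $w\mapsto c'$ is injective. Indeed, by Step 1, $c'$ determines the run, hence all the queries, and hence all the $\rho_u$. When the points are ordered by grade, the matrix $(\rho_u(v))$ is triangular with unit diagonal. So $w$ can be recovered from $c'$.

Only points of grade less than $\ell(v)$ contribute to $c'_m(v)-w_m(v)$. By (\ref{eq:box}) and (\ref{eq:rho}),
$$|c'_m(v)-w_m(v)|\leq2^{N_m}\cdot2Q_m^{\ell(v)}\cdot2^{2N_m}.$$
Thus $c'_m(v)$ can leave its interval, which contains $Q_m^{\ell(v)+1}$ integers, only if $w_m(v)$ is among the $2^{3N_m+1}Q_m^{\ell(v)}$ smallest or largest of them. It follows that
$$\Pr[c'\notin\Omega]\leq\sum_m\frac{2^{N_m}\cdot2^{3N_m+2}}{Q_m}=\sum_m2^{2-N_m}<0.01.$$
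So $c'$ is uniform on a set of cardinality $|\Omega|$, at least $99\%$ of which lies in $\Omega$. Its total variation distance from the uniform distribution on $\Omega$ is at most $0.01$. The simulated run is therefore correct with probability at least $0.97$.

We now let the simulation stop and reject as soon as a scan reaches $R(T)$ hits. By Lemma \ref{lem:few}, it is still correct with probability at least $0.96$.
\vspace{.2cm}

\noindent{\em Step 3: the cost of the simulation.} Store the coins of $\mathcal{M}$ and all the pairs $\langle\ell(u),w_m(u)\rangle$ in one uniformly random string $\xi$ of exponential length. Each pair is read from its own block of polynomially many bits. This is possible because the grade is the number of leading zeros among $N_m$ bits, and the lengths of the intervals (\ref{eq:box}) are powers of two.

Given the current list $E$, the conditions ``$\ell(u)\geq k$'' and $\Far$ together form an NP predicate of $u$ relative to $\xi$. So the next hit of a scan is found by binary search with an $\NP^\xi$ oracle. There are polynomially many scans, each with at most $R(T)$ hits. They yield all the points with $j(u)\leq j$ and the lists supporting their vectors $\rho_u$. These vectors are then found from (\ref{eq:rho}) with an NP oracle. Thus the simulation runs in deterministic polynomial time with an $\NP^\xi$ oracle, for every $\xi$. It never computes $c'$.
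\vspace{.2cm}

\noindent{\em Step 4: removing $\xi$.} As a function of $\xi$, the answer to a given $\NP^\xi$ query is a disjunctive normal form of size $2^{T^{O(1)}}$. Acceptance is the disjunction, over the accepting sequences of answers, of the statement that all these answers are correct. It is thus computed by a circuit of depth four and size $2^{T^{O(1)}}$. By Braverman's theorem, for some $p=T^{O(1)}$, the simulation is correct with probability at least $0.95$ whenever the bits of $\xi$ are $p$-wise independent and uniform.

Index these bits by a field of order $2^{T^{O(1)}}$. Choose a random polynomial of degree less than $p$ over this field, and take the first bit of each of its values. This uses polynomially many coins, and each bit of $\xi$ is computable from them in polynomial time. The $\NP^\xi$ queries have become NP queries. Hence $L\in\BPP^{\NP}$.
\end{proof}

\begin{thm}\label{thm:oracle}
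Let $\A$ be $\free_\omega$, ${\bf B}_\omega$ or an infinite finitely presented MV-algebra, with formulas coded as in Section \ref{sec:pre}. For any language $L$, the following conditions are equivalent:
\begin{enumerate}
\item $L\in\BPP^{\NP}$;
\item $L\in\BPP^{s}$ for every short faithful state $s$ of $\A$.
\end{enumerate}
Moreover, every strictly coherent rational book on $\A$ extends to a short faithful state $s$ such that the decidable languages in $\BPP^s$ are exactly those of $\BPP^{\NP}$.
\end{thm}
\begin{proof}
If $s$ is faithful, a circuit $C$ is satisfiable iff $s(\varphi_C)>0$. This gives $(1)\Rightarrow(2)$. The converse follows from Propositions \ref{prop:short} and \ref{prop:sim}. Since there are countably many decidable languages, with probability one $\BPP^{s_c}$ contains no decidable language outside $\BPP^{\NP}$. Fix such a $c$ and apply Theorem \ref{thm:ext}.
\end{proof}

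\begin{cor}
Unless the polynomial hierarchy collapses, every strictly coherent rational book on $\A$ extends to a short faithful state which is not $\#\Pt$-hard, even under randomized polynomial-time Turing reductions.
\end{cor}
\begin{proof}
Suppose that the state in the last claim of Theorem \ref{thm:oracle} is $\#\Pt$-hard. Then $\Pt^{\#\Pt}\subseteq\BPP^{\NP}\subseteq\Sigma_3^p$. By Toda's theorem \cite{Toda}, $\Pt^{\#\Pt}$ contains the polynomial hierarchy.
\end{proof}

\begin{remark}\label{rem:limits}
We comment on two of our conventions.

(1) The relative error in the definition of tractability cannot be replaced by an absolute one. Enumerate the finitely supported rational points of $X$ as $p_1,p_2,\ldots$, with repetitions allowed, so that $p_i$ is computable in time polynomial in $i$. The faithful state $f\mapsto\sum_i2^{-i}f(p_i)$ can be approximated within $2^{-k}$ in polynomial time.

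(2) Suppose that formulas are written out as trees, without sharing. Then the lower bound of Theorem \ref{thm:main} has no counterpart for $\free_1$. A formula of length $m$ has breakpoints with denominators $O(m)$, so its Lebesgue integral is computable in polynomial time.

For ${\bf B}_\omega$ and $\free_\omega$, Theorems \ref{thm:test}, \ref{thm:ext} and \ref{thm:oracle} remain true for trees. The upper bounds are inherited, and the lower bounds need Lemma \ref{lem:circ} only for boolean formulas. In $\free_\omega$ that lemma holds for trees with
$$d_i=(x_i\odot x_i)\oplus(x_i\odot x_i),\qquad\chi=\bigodot_{i=1}^j(e_i\odot e_i),$$
where $e_i=(x_i\odot x_i)\oplus(\neg x_i\odot\neg x_i)=|2x_i-1|$. Indeed, $\chi=1$ at boolean points, and $\chi>0$ forces $x_i\notin[1/4,3/4]$, where $d_i$ is boolean. We have not proved the implication $(3)\Rightarrow(1)$ of Theorem \ref{thm:main} for trees in these two algebras, because the circuits $R_i$ of Lemma \ref{lem:count} need not be small trees.
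\end{remark}

\section{Conclusion}

Strict coherence differs from coherence only by the relative boundary of a polytope, but the computational difference is considerable. For the algebras and the coding considered here, testing a rational book rises from NP to $\Theta_2^p$. A coherent rational book always has a polynomial-time extension to all events, whereas a strictly coherent one has a polynomial-time faithful extension exactly when $\Pt=\PP$. At the same time, the decision problems that a randomized gambler can solve by consulting any short faithful state are just those of $\BPP^{\NP}$. These statements include the classical case of Carnap's regular probabilities.

Two questions remain open. The first is whether a polynomial-time regular probability on boolean formulas written as trees already implies $\Pt=\PP$. The second is whether a faithful state can be computed in polynomial time with an oracle from the polynomial hierarchy. By Theorem \ref{thm:main}, a construction of such a state would prove that $\Pt=\NP$ implies $\Pt=\PP$.

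\begin{thebibliography}{99}

\bibitem{AR} D. Aharonov, O. Regev, Lattice problems in NP $\cap$ coNP. {\em J. ACM} 52 (2005), 749--765.

\bibitem{All} E. Allender, The permanent requires large uniform threshold circuits. {\em Chicago J. Theoret. Comput. Sci.} (1999), Article 7.

\bibitem{BF} S. Bova, T. Flaminio, The coherence of \L ukasiewicz assessments is NP-complete. {\em Internat. J. Approx. Reason.} 51 (2010), 294--304.

\bibitem{Bra} M. Braverman, Polylogarithmic independence fools $\mathrm{AC}^0$ circuits. {\em J. ACM} 57 (2010), Article 28.

\bibitem{Car} R. Carnap, {\em Logical Foundations of Probability}. University of Chicago Press, 1950.

\bibitem{CMTV} H. Caussinus, P. McKenzie, D. Th\'erien, H. Vollmer, Nondeterministic $\mathrm{NC}^1$ computation. {\em J. Comput. System Sci.} 57 (1998), 200--212.

\bibitem{Chen} Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, J. Wortman, Complexity of combinatorial market makers. {\em Proc. ACM Conference on Electronic Commerce}, 2008. arXiv:0802.1362.

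\bibitem{CDM} R. Cignoli, I. M. L. D'Ottaviano, D. Mundici, {\em Algebraic Foundations of Many-valued Reasoning}. Kluwer, 2000.

\bibitem{deF} B. de Finetti, Sul significato soggettivo della probabilit\`a. {\em Fund. Math.} 17 (1931), 298--329.

\bibitem{Fla} T. Flaminio, Three characterizations of strict coherence on infinite-valued events. arXiv:2107.12624.

\bibitem{FHM} T. Flaminio, H. Hosni, F. Montagna, Strict coherence on many-valued events. {\em J. Symb. Log.} 83 (2018), 55--69.

\bibitem{FT} A. Frank, \'E. Tardos, An application of simultaneous diophantine approximation in combinatorial optimization. {\em Combinatorica} 7 (1987), 49--65.

\bibitem{GKP} G. Georgakopoulos, D. Kavvadias, C. H. Papadimitriou, Probabilistic satisfiability. {\em J. Complexity} 4 (1988), 1--11.

\bibitem{Got} G. Gottlob, NP trees and Carnap's modal logic. {\em J. ACM} 42 (1995), 421--457.

\bibitem{Kad} J. Kadin, The polynomial time hierarchy collapses if the boolean hierarchy collapses. {\em SIAM J. Comput.} 17 (1988), 1263--1282.

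\bibitem{KKT} D. R. Karger, P. N. Klein, R. E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees. {\em J. ACM} 42 (1995), 321--328.

\bibitem{Kem} J. G. Kemeny, Fair bets and inductive probabilities. {\em J. Symb. Log.} 20 (1955), 263--273.

\bibitem{Kro} T. Kroupa, Every state on semisimple MV-algebra is integral. {\em Fuzzy Sets and Systems} 157 (2006), 2771--2782.

\bibitem{MP} I. Maung, J. B. Paris, A note on the infeasibility of some inference processes. {\em Int. J. Intell. Syst.} 5 (1990), 595--603.

\bibitem{Mu95} D. Mundici, Averaging the truth-value in \L ukasiewicz logic. {\em Studia Logica} 55 (1995), 113--127.

\bibitem{Mu06} D. Mundici, Bookmaking over infinite-valued events. {\em Internat. J. Approx. Reason.} 43 (2006), 223--240.

\bibitem{Mu11} D. Mundici, {\em Advanced \L ukasiewicz Calculus and MV-algebras}. Springer, 2011.

\bibitem{NW} N. Nisan, A. Wigderson, Hardness vs randomness. {\em J. Comput. System Sci.} 49 (1994), 149--167.

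\bibitem{Pan} G. Panti, Invariant measures in free MV-algebras. {\em Comm. Algebra} 36 (2008), 2849--2861.

\bibitem{Pap} M. Papireddygari, X. Wang, B. Waggoner, D. M. Pennock, Efficiency of constant log utility market makers. arXiv:2510.12952.

\bibitem{Sch} A. Schrijver, {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Shi} A. Shimony, Coherence and the axioms of confirmation. {\em J. Symb. Log.} 20 (1955), 1--28.

\bibitem{Toda} S. Toda, PP is as hard as the polynomial-time hierarchy. {\em SIAM J. Comput.} 20 (1991), 865--877.

\bibitem{Wag87} K. W. Wagner, More complicated questions about maxima and minima, and some closures of NP. {\em Theoret. Comput. Sci.} 51 (1987), 53--80.

\bibitem{Wag90} K. W. Wagner, Bounded query classes. {\em SIAM J. Comput.} 19 (1990), 833--846.

\end{thebibliography}

\end{document}
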